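\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\BR}{a_{\mathrm{BR}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Trust for All Decision Makers:\\ A Characterization and a Threshold at $\sqrt d$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
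Best responding to a fully calibrated forecast is optimal for every decision maker at once, but full calibration is prohibitively expensive in high dimensions. Kiyani, Hassani, Pappas and Roth showed that, for a decision maker specified in advance, the much cheaper guarantee of decision calibration makes best response optimal in a minimax sense. We determine what it takes to give this assurance to \emph{all} decision makers, with any number of actions, when the forecaster may offer any guarantee whatsoever. There is essentially one way: the forecasts must not overstate the utility of acting on them. This characterization is quantitative and does not depend on the dimension. We then find its cost for adversarial $d$-dimensional outcomes. On the Euclidean ball there is a threshold at about $\sqrt d$ rounds. Below it, no guarantee improves on full calibration, even in the leading constant. Above it, the error decays polynomially, while calibration error decays only logarithmically. On both the ball and the cube $[0,1]^d$, we show that $\widetilde\Theta(\sqrt d/\eps^3)$ rounds are necessary and sufficient for accuracy $d^{-1/2}\le\eps\le(\ln d)^{-2}$.
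\end{abstract}

\section{Introduction}

One forecast often serves many users. A model that predicts the demand for $d$ products, or the chances of $d$ events, may be consulted by people whose objectives its designer never sees. Each of them would like to act on the forecast as it stands. Two questions follow.

\begin{center}
\textbf{On the Guarantee Side:} \textit{What must a forecaster promise so that every decision maker should take its forecasts at face value?}
\end{center}
\begin{center}
\textbf{On the Cost Side:} \textit{How much data does it take to keep such a promise?}
\end{center}

\textbf{On the Guarantee Side:} Let $V$ be a forecast of an outcome $Y$. Under full calibration, $\E[Y\mid V]=V$, no map from forecasts to actions beats the best response to $V$, whatever the utility function. \citet{kiyani} extended this idea to weaker promises. A promise leaves open a set of possible conditional expectations, and a conservative decision maker maximizes their worst-case utility over that set. They proved that best response solves this minimax problem once the promise includes \emph{decision calibration} \citep{zhao,noarov} for the problem at hand.

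Their theorem serves any list of decision makers whose tests have been enforced. It leaves open how to recover the most attractive feature of full calibration, which is that no list is needed. It is also a sufficient condition only, so it does not exclude some cheaper promise of an entirely different form.

\textbf{On the Cost Side:} Against adversarial outcomes in sufficiently high dimensions, calibration error $\eps$ requires $d^{\Omega(1/\eps)}$ rounds on the cube and $\Theta(e^{\pi/\eps})$ rounds on the Euclidean ball \citep{tang}. The purpose of partial calibration is to avoid such costs. So the question to settle is this: \emph{can any promise make best response minimax optimal for everyone at a lower cost than full calibration?}

We show that the answer depends on the horizon. On the ball it is no below about $\sqrt d$ rounds, and yes above.

\subsection{Our Results}

\begin{enumerate}
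\item Section~\ref{sec:model} extends the minimax framework to arbitrary promises. We define the \emph{trust gap} as the largest amount by which any decision maker can raise their worst-case utility by departing from best response.
\item Section~\ref{sec:char} characterizes the promises with a small trust gap. If a promise allows the forecasts to be correct, and $\Gamma$ is the most that it allows them to overstate the utility of best responding, then its trust gap lies between $\Gamma^2/9$ and $\Gamma$. Both exponents are sharp. We also prove that, under finitely many calibration tests, binning is the only recalibration that can be minimax optimal for all decision makers.
\item Section~\ref{sec:cost} gives our main results, on the smallest trust gap attainable in $T$ rounds. On the ball it equals the gap obtained from optimal full calibration, up to an additive $6T\sqrt{\ln d/d}$. On the ball, the cube and every convex body between them, a forecaster using $O(d)$ operations per round attains gap $\eps$ in $170\sqrt d/\eps^3$ rounds. For $d^{-1/2}\le\eps\le(\ln d)^{-2}$, no forecaster and no promise can improve this by more than a polylogarithmic factor.
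\end{enumerate}

\subsection{Related Work}

The minimax criterion is due to \citet{kiyani}. \citet{preciado} observed, in predictive control, that their sufficiency argument needs only one vector-valued test. The easy direction of our characterization is that same argument, and our contribution is the converse. Its proof is a discrete envelope argument of the kind familiar from mechanism design \citep{milgrom}. The condition we arrive at is a one-sided form of \emph{decision outcome indistinguishability} \citep{gopalan}, which \citet{okk} call \emph{proper calibration} when it is imposed for all losses. Asking for one robust rule that suits all utilities is in the spirit of the least favorable pairs of \citet{huber}.

Other work gives regret guarantees to all downstream agents \citep{kleinberg,rothshi,rivkinswap}. In high dimensions, the swap regret bounds in this line restrict the agents' responses or their number of actions. \citet{rok} obtain multiclass proper calibration, together with omniprediction, at rates exponential in the number of classes, and we use their device of mixing the forecast with a random point. Our upper bound combines randomized smoothing \citep{duchi} with the fact that gradient descent has little regret against smooth gradient fields \citep{ahunbay,cai}.

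High-dimensional online calibration was developed by \citet{peng}, \citet{fgms} and \citet{fm}, and \citet{tang} found the sharp rates for the cube and the ball. Our lower bounds borrow randomly labeled trees from Peng, and tests hidden from the forecaster from Tang, who credits that idea to Zou. A calibration auditor may attach any test to any forecast. A decision maker cannot, because their actions must be best responses for a single utility function. We bridge this difference with the decreasing offsets that \citet{nemirovski} used for parallel convex optimization, where a $\sqrt d$ threshold also appears \citep{bubeck}.

\section{Robust Decision Making under Arbitrary Promises}\label{sec:model}

Forecasts and outcomes lie in a compact convex set $\K\subset\mathbb R^d$ with nonempty interior. The forecast $V$ may be randomized, and $q_0(v)=\E[Y\mid V=v]$ is the true conditional expectation.

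\textbf{Decision Problems.} A decision problem consists of a finite ordered set of actions $a$ with affine utilities $u(a,\cdot):\K\to[0,1]$. There is no bound on the number of actions. Write $\val(v)=\max_a u(a,v)$, let $\BR(v)$ be the first maximizer, and let $r(v)\in\mathbb R^d$ be the slope of $u(\BR(v),\cdot)$.

\textbf{Promises.} Fix the law of $V$. A \emph{promise} is any nonempty set $\Q$ of Borel maps $q:\K\to\K$. It is \emph{valid} if it contains $q_0$. The promises studied by \citet{kiyani} are
\[
\Q_\HH=\big\{q:\ \E[h(V)\,(q(V)-V)]=0\ \text{ for all }h\in\HH\big\},
\]
where $\HH$ is a space of real-valued tests, and their approximate versions. All of these contain the identity map $\id$. We require neither linear constraints nor convexity.

\textbf{The Trust Gap.} A policy $\pi$ maps forecasts to actions, possibly at random. Its worst-case utility is
\[
W(\pi)=\inf_{q\in\Q}\E\big[u(\pi(V),q(V))\big].
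\]
Taking suprema over all decision problems, define
\begin{align*}
\Gap(\Q)&=\sup_u\Big\{\sup_\pi W(\pi)-W(\BR)\Big\},\\
\Gamma(\Q)&=\sup_u\big\{\E[\val(V)]-W(\BR)\big\}=\sup_u\,\sup_{q\in\Q}\ \E\ip{r(V)}{V-q(V)}.
\end{align*}
Thus $\Gap(\Q)\le\eps$ says that best response is $\eps$-minimax optimal for everyone. The \emph{overstatement} $\Gamma(\Q)$ involves no competing policies. It compares the utility that the forecast advertises with the utility that the promise guarantees.

\begin{remark}
Both quantities are invariant under invertible affine changes of coordinates. For example, $[0,1]^d$ and $[-1,1]^d$ are interchangeable.
\end{remark}

\section{Characterizing the Promises That Everyone Can Trust}\label{sec:char}

A forecast might exaggerate the value of acting on it and still recommend the best robust policy. Our first theorem shows that this cannot happen for all decision makers at once. All proofs are in Appendix~\ref{app}.

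\begin{theorem}[Trust is equivalent to no overstatement]\label{thm:char}
Every promise satisfies $\Gamma(\Q)\le3\sqrt{\Gap(\Q)}$. If $\id\in\Q$, then
\[
\tfrac19\,\Gamma(\Q)^2\ \le\ \Gap(\Q)\ \le\ \Gamma(\Q).
\]
Neither exponent can be improved, even for $d=1$.
\end{theorem}

\textbf{Interpretation.} Offer a decision maker an outside option that pays a constant $\theta$. Best response takes it exactly when $\val(V)<\theta$. If this is minimax optimal, then opting out slightly more often cannot help, so the forecasts of advertised value near $\theta$ must contribute about $\theta$ or more to the worst-case utility. Summing over $\theta$ recovers the whole advertised value. The worst case may change with $\theta$, and the argument never needs to identify it.

Decision calibration is therefore not necessary. Let $\K=[-2,2]^2$, let $V$ be uniform on the unit circle, and let $q_0(v)=v+(-v_2,v_1)$. Then $\E\ip{r(V)}{q_0(V)-V}$ is the average derivative of $\val$ around the circle, which is zero. Hence $\{\id,q_0\}$ has trust gap zero. Yet decision calibration fails for the problem of guessing the sign of $y_1$, since $\E[\mathbf 1\{V_1\ge0\}(q_0(V)-V)]=(0,1/\pi)$.

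When best response is not optimal, the robust policy of \citet{kiyani} responds to a corrected forecast that depends on the utility. It would be convenient to publish one correction for everybody. Their Proposition~4.5 does this for bin-wise calibration. We show that there is essentially no other case.

\begin{theorem}[Binning is the only universal correction]\label{thm:bins}
Let $\HH$ be a finite-dimensional space of bounded tests, and let $V$ take values in a compact subset of the interior of $\K$. For a Borel map $\varphi:\K\to\K$, the following are equivalent, with functions identified up to null sets.
\begin{enumerate}
\item[(i)] In every decision problem, $\BR\circ\varphi$ is minimax optimal under $\Q_\HH$.
\item[(ii)] We have $\varphi\in\Q_\HH$, and there is a finite partition $B_1,\dots,B_J$ such that $\mathbf 1_{B_j}\in\HH$ and $\varphi=\E[V\mid V\in B_j]$ on each $B_j$.
\end{enumerate}
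\end{theorem}

\textbf{Implications.} With finitely many exact tests, a forecast that everyone can trust exactly is fully calibrated. Theorem~\ref{thm:char} suggests a different target, which is to keep the overstatement small without controlling anything else. We now determine how much this saves.

\section{The Cost of Trust: Full Calibration and Beyond}\label{sec:cost}

We use the online protocol of \citet{fm} and \citet{tang}, allowing continuous distributions. In round $t=1,\dots,T$, the forecaster announces a distribution $\mu_t$ on $\K$ that depends on $y_1,\dots,y_{t-1}$. Then an arbitrary outcome $y_t\in\K$ is revealed. The transcript defines a pair $(V,Y)$ by drawing $t$ uniformly, drawing $V\sim\mu_t$, and setting $Y=y_t$. Define
\[
G_T(\K)=\inf_{\text{forecasters}}\ \sup_{y_1,\dots,y_T}\ \inf_{\Q\text{ valid}}\ \Gap(\Q).
\]
The promise may be chosen in hindsight, so a lower bound on $G_T$ applies to every notion of partial calibration. Our upper bounds use conditions announced in advance.

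\subsection{Short Horizons: Nothing Improves on Full Calibration}

Let $B_2^d$ be the Euclidean unit ball, and define
\begin{equation}\label{eq:Phi}
\Phi_T=\max\ \sum_{s=1}^T\min_{t\le s}\ip{g_t}{x_s},
\end{equation}
where the maximum is over vectors $g_1,\dots,g_T,x_1,\dots,x_T$ of norm at most one, in any dimension, with $\ip{g_t}{x_s}=0$ for $s<t$. \citet[Sections 1.2 and 7]{tang} proves that in every dimension some forecaster on $B_2^d$ guarantees
\begin{equation}\label{eq:tang}
\E\|q_0(V)-V\|_2\le\Phi_T/T
\end{equation}
for all outcome sequences. The same paper shows that this calibration error is optimal as $d\to\infty$, and that $\Phi_T/T=\pi/(\ln T+O(1))$. On the ball all slopes have norm at most $1/2$, so \eqref{eq:tang} gives trust gap at most $\Phi_T/(2T)$.

\begin{theorem}[Trust costs as much as calibration]\label{thm:short}
For all $d\ge2$ and $T\ge1$,
\[
\frac{\Phi_T}{2T}-6T\sqrt{\frac{\ln d}{d}}\ \le\ G_T(B_2^d)\ \le\ \frac{\Phi_T}{2T}.
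\]
\end{theorem}

The decision maker in the lower bound has only $T+1$ actions and would do better by always playing one of them. The lower bound therefore also applies to U-calibration \citep{kleinberg}, which asks only for small external regret.

\subsection{Long Horizons: A Polynomial Rate and Its Optimality}

Call $\K$ \emph{round} if, in suitable affine coordinates,
\[
[-1,1]^d\subseteq\K\subseteq\sqrt d\,B_2^d.
\]
This includes the cube, the Euclidean ball and every $\ell_p$ ball with $p\ge2$. In these coordinates, consider the forecaster
\begin{equation}\label{eq:alg}
V_t=(1-\sigma)m_t+\sigma\xi_t,\qquad m_{t+1}=(1-\eta)m_t+\eta y_t,\qquad m_1=0,
\end{equation}
where the coordinates of $\xi_t$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, and $\mu_t$ is the law of $V_t$.

\begin{theorem}[A perturbed moving average is trustworthy]\label{thm:upper}
Let $\K$ be round and $0<\eps\le1$. Set $\sigma=\eps/3$ and $\eta=\eps^2/(18\pi\sqrt d)$. If $T\ge170\sqrt d/\eps^3$, then for every outcome sequence and every decision problem,
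\[
\big|\,\E[\val(V)]-\E[u(\BR(V),Y)]\,\big|\le\eps.
\]
Consequently, the promise $\{q:\Gamma(\{q\})\le\eps\}$ is valid and has trust gap at most $\eps$.
\end{theorem}

Estimating a mean takes only $O(\eps^{-2}\log d)$ samples on the cube and $O(\eps^{-2})$ on the ball. One might therefore suspect that both the factor $\sqrt d$ and the third power of $1/\eps$ are artifacts. Both are necessary.

\begin{theorem}[Lower bound for every promise]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $d$ be sufficiently large, let $\K$ be round, and let $d^{-1/2}\le\eps\le(\ln d)^{-2}$. Then
\[
G_T(\K)\ge\eps\qquad\text{for all }\ T\le\frac{\sqrt d}{\eps^3(\ln d)^8}.
\]
\item[(b)] For each fixed $0<\eps\le1/4000$ and all sufficiently large $d$, we have $G_T([0,1]^d)\ge\eps$ for all $T\le d^{1/2-2000\eps}$.
\end{enumerate}
\end{theorem}

\textbf{Interpretation.} The bound in (a) is a product of three factors. The hard decision maker has a list of bets and slightly prefers earlier ones. The adversary turns these bets into losing ones, in order. It takes about $1/\eps^2$ rounds to detect that the current bet is losing. The list can contain about $\sqrt d$ bets, because a forecast has very little correlation with a random direction that has not yet appeared. Finally, the construction can be restarted about $1/\eps$ times. The outside-option argument forces a trustworthy forecaster to announce each restart, and the announcement sends the decision maker to a new list.

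\textbf{The threshold.} Let $T=\lceil d^\gamma\rceil$ with $\gamma$ fixed and $d\to\infty$. The three theorems give
\[
G_T(B_2^d)=
\begin{cases}
(1+o(1))\,\dfrac{\pi}{2\ln T}, & 0<\gamma<\frac12,\\[8pt]
\widetilde\Theta\big((\sqrt d/T)^{1/3}\big), & \frac12<\gamma<2.
\end{cases}
\]
The optimal calibration error has no such transition. It remains $(1+o(1))\pi/\ln T$ for every $\gamma>0$ \citep[Theorem 1.2]{tang}.

\begin{tcolorbox}[colback=gray!6,colframe=gray!55!black,sharp corners]
\centering
\emph{On the ball, full calibration is an optimal way to earn everyone's trust for the first $\sqrt d$ or so rounds. After that, promising not to overstate is far cheaper.}
\end{tcolorbox}

\subsection{Forecasts That Depend on Features}

Suppose that each round comes with one of $J$ contexts, such as the bin of an existing model's prediction. Running one copy of \eqref{eq:alg} per context gives the conclusion of Theorem~\ref{thm:upper} after $170J\sqrt d/\eps^3$ rounds, by summing inequality \eqref{eq:cum} over the copies. Some restriction on the existing model is unavoidable. The next result is a memorization bound in the style of \citet{rok}, stated for arbitrary promises.

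\begin{proposition}[Recalibrating an arbitrary model]\label{prop:features}
Let $\K=[-1,1]^d$ and $J=\lfloor e^{d/300}\rfloor$. There is a predictor $f:\{1,\dots,J\}\to\K$ with the following property. No learner using at most $J/100$ i.i.d.\ samples can, for every distribution of $(X,Y)$, produce a possibly randomized forecaster and a valid promise such that, in expectation, the squared error exceeds that of $f$ by at most $d/100$ and the trust gap is at most $1/100$.
\end{proposition}

\section{Conclusion and Limitations}

Among promises that allow the forecasts to be correct, those that make best response minimax optimal for everyone are exactly those that rule out overstatement. On the cube and the ball, a promise of this kind can be kept with polynomially many rounds. The right dependence on the dimension is $\sqrt d$, and on the ball no promise improves on full calibration at shorter horizons.

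Minimax optimality is weaker than optimality under the true distribution. In the circle example, a decision maker who knew $q_0$ could do better. Our online guarantee averages over the forecaster's randomization, so it does not cover a decision problem chosen after inspecting the sampled forecasts. Theorem~\ref{thm:lower}(a) loses logarithmic factors, and we do not determine the optimal rate for $\eps<d^{-1/2}$. Our matching rates concern round outcome sets, and we have not optimized the constants.

\newpage
\appendix
\part*{Appendix}
\section{Proofs of the Results in the Main Text}\label{app}

It is convenient to allow utilities in any interval of length $\ell$. Rescaling them to $[0,1]$ preserves best responses and divides utility differences by $\ell$.

\begin{lemma}[Outside options]\label{lem:out}
Let $\varphi:\K\to\K$ be Borel. Suppose that $W(\BR\circ\varphi)\ge\sup_\pi W(\pi)-\eps$ in every problem with utilities in $[0,1]$. Consider a problem with utilities in an interval $I$ of length $\ell$.
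\begin{enumerate}
\item[(a)] If it has a \emph{null action}, with constant utility $0$, then $W(\BR\circ\varphi)\ge-\ell\eps$.
\item[(b)] Let $\theta_0<\dots<\theta_{k-1}$ be points of $I$ with $\theta_0\le\min_\K\val$. Let $\lfloor x\rfloor_\theta$ be the largest $\theta_j\le x$. Then
\[
W(\BR\circ\varphi)\ge\E\lfloor\val(\varphi(V))\rfloor_\theta-k\ell\eps.
\]
\end{enumerate}
If the promise is valid, both lower bounds also hold for $\E[u(\BR(\varphi(V)),Y)]$.
\end{lemma}

\begin{proof}
Part (a) follows by comparison with the policy that always plays the null action. For (b), let $E_j=\{\val(\varphi(V))\ge\theta_j\}$ for $j<k$, let $E_k=\emptyset$, and set
\[
w_j=\inf_{q\in\Q}\E\big[\mathbf 1_{E_j}\,u(\BR(\varphi(V)),q(V))\big].
\]
Then $w_0=W(\BR\circ\varphi)$ and $w_k=0$.

Fix $j<k$ and append a last action with constant utility $\theta_j$. In the enlarged problem, best response takes the new action exactly outside $E_j$, so its worst-case utility is $w_j+\theta_j\PP(E_j^c)$. The policy that plays the original best response on $E_{j+1}$, and the new action elsewhere, has worst-case utility $w_{j+1}+\theta_j\PP(E_{j+1}^c)$. Hence
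\[
w_j\ge w_{j+1}+\theta_j\PP(E_j\setminus E_{j+1})-\ell\eps.
\]
Summing over $j$ proves (b). For the last assertion, take $q=q_0$ and use that utilities are affine.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:char}}
\begin{proof}
Let $\eps=\Gap(\Q)\le1$. Lemma~\ref{lem:out}(b), with $\varphi=\id$ and $\theta_j=j/k$, gives $\Gamma(\Q)\le1/k+k\eps$. Taking $k=\lceil\eps^{-1/2}\rceil$, or $k\to\infty$ if $\eps=0$, gives $\Gamma(\Q)\le3\sqrt\eps$. If $\id\in\Q$, then every policy satisfies $W(\pi)\le\E[u(\pi(V),V)]\le\E[\val(V)]$. Thus $\Gap(\Q)\le\Gamma(\Q)$.

For sharpness, let $\K=[0,1]$ and $0<\delta\le1/4$. Let $\Q$ consist of the shifts $v\mapsto v+s$ with $|s|\le\delta$, clipped to $\K$. Whenever $V\in[1/4,3/4]$ we have $\Gamma(\Q)=\delta$, because $|r|\le1$ and the single action with utility $y$ attains this value.

If $V\equiv1/2$, the problem with the two utilities $y$ and $1/2$, in that order, shows that $\Gap(\Q)=\delta$. Now let $V$ be uniform on $[1/4,3/4]$. In any problem, let $s$ be the worst shift for best response. No policy earns more than $\E[\val(V+s)]$ under this shift. Therefore
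\[
\sup_\pi W(\pi)-W(\BR)\le\E[\val(V+s)-\val(V)-s\,r(V)]\le s\,\E[r(V+s)-r(V)]\le4\delta^2.
\]
The last step uses $|r|\le1$ and the fact that the densities of $V$ and $V+s$ are at $L^1$ distance $4|s|$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:bins}}
\begin{proof}
Assume (ii). The policy $\BR\circ\varphi$ is constant on each bin, and every $q\in\Q_\HH$ has the same bin means as $\varphi$. So this policy earns $\E[\val(\varphi(V))]$ under every $q\in\Q_\HH$. No policy earns more under $q=\varphi$, which proves (i).

Assume (i). Regard $\Q_\HH$ as a closed convex subset of $L^2$ of the law of $V$, and let $q^\star$ be its element of least norm. Then $\E\ip{q^\star}{q}\ge\E\|q^\star\|_2^2$ for all $q\in\Q_\HH$. Take as actions the points $p$ of a finite net of $\K$, with utilities
\begin{equation}\label{eq:quad}
u(p,y)=2\ip{p}{y}-\|p\|_2^2.
\end{equation}
Best response selects a nearest net point. As the mesh tends to zero, $W(\BR\circ q^\star)$ tends to $\E\|q^\star\|_2^2$. The utility of $\BR\circ\varphi$ under $q^\star$ tends to $\E\|q^\star\|_2^2-\E\|\varphi-q^\star\|_2^2$. By (i), $\varphi=q^\star\in\Q_\HH$.

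In any problem, Lemma~\ref{lem:out}(b) with $\eps=0$ and increasingly fine grids gives $W(\BR\circ\varphi)\ge\E[\val(\varphi(V))]$. With $\rho=r\circ\varphi$, this reads
\begin{equation}\label{eq:var}
\E\ip{\rho(V)}{q(V)-\varphi(V)}\ge0\qquad\text{for all }q\in\Q_\HH.
\end{equation}
Taking $q=\id$ and using convexity gives $\E[\val(V)]\ge\E[\val(\varphi(V))]$. Let $C$ be the closed convex hull of the support of $V$. Apply this inequality to $\val=\max(0,\psi)$, where $\psi$ ranges over a countable family of affine functions with $C=\bigcap\{\psi\le0\}$. We obtain $\varphi(V)\in C$ almost surely. In particular, $\varphi(V)$ stays a positive distance from the boundary of $\K$.

Let $e$ be $\rho$ minus its coordinatewise $L^2$ projection onto $\HH$. It is bounded and orthogonal to all tests, so $\varphi-se\in\Q_\HH$ for small $s>0$. Then \eqref{eq:var} gives $-s\,\E\|e\|_2^2\ge0$. Thus, in every problem, all coordinates of $\rho$ belong to $\HH$.

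The problem with utilities $y_i$ and $\theta$ now shows that $\mathbf 1\{\varphi_i\ge\theta\}\in\HH$ for all $i$ and $\theta$. Since $\HH$ has finite dimension, $\varphi(V)$ takes only finitely many values $p_1,\dots,p_J$. Use these values as the actions in \eqref{eq:quad}. Each $p_j$ is the unique best response to itself, and this remains true if a small multiple of $y_1$ is added to the utility of one action $p_j$. Subtracting the two resulting maps $\rho$ gives $\mathbf 1\{\varphi=p_j\}\in\HH$. Finally, $\varphi\in\Q_\HH$ implies $p_j=\E[V\mid\varphi(V)=p_j]$.
\end{proof}

In the online lower bounds we fix $\eps>G_T(\K)$ and a forecaster that admits a valid promise of gap at most $\eps$ on every outcome sequence. Lemma~\ref{lem:out}, with $\varphi=\id$, then bounds the realized utility for every sequence and every problem. We may therefore average these bounds over random sequences, with problems that depend on the sequence. We write $V_t$ for a draw from $\mu_t$.

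\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:short}}
\begin{proof}
For the upper bound, use the forecaster in \eqref{eq:tang} and the promise $\{q:\E\|q(V)-V\|_2\le\Phi_T/T\}$. It contains $\id$. Since $\|r\|_2\le1/2$, its overstatement is at most $\Phi_T/(2T)$, and Theorem~\ref{thm:char} applies.

The lower bound is negative if $d<2T$, so assume $d\ge2T$ and fix $\eps\in(G_T(B_2^d),1]$. Place a maximizer of \eqref{eq:Phi} in $\mathbb R^d$, and write $\lambda_s=\min_{t\le s}\ip{g_t}{x_s}$. Let $O$ be a Haar-random orthogonal matrix and use the outcomes $y_s=Ox_s$. Set $\delta=4\sqrt{\ln d/d}$. The decision maker has a null action and actions $t=1,\dots,T$ with
\[
u(t,y)=(T+1-t)\delta-\ip{Og_t}{y}.
\]
All utilities lie in $[-1,1+T\delta]$.

Fix $s\le t$. Conditional on $y_1,\dots,y_{s-1}$ and $V_s$, the vector $Og_t$ is uniform on a sphere of radius at most one in the orthogonal complement of these outcomes. That complement has dimension at least $d/2$. A uniform unit vector $\omega\in\mathbb R^k$ satisfies $\PP(|\omega_1|\ge x)\le2e^{-kx^2/2}$. Hence
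\[
\PP\big(|\ip{Og_t}{V_s}|\ge\delta/2\big)\le2e^{-d\delta^2/16}=2/d.
\]
With probability at least $1-2T/d$, we thus have $|\ip{Og_t}{V_s}|<\delta/2$ for all $t\ge s$. In that case action $s$ is strictly preferred at $V_s$ to all later actions and to the null action. Best response then chooses some $t\le s$ and earns at most $T\delta-\lambda_s$. Otherwise it earns at most $T\delta+1\le T\delta-\lambda_s+2$.

Averaging over rounds and applying Lemma~\ref{lem:out}(a) gives
\[
-(2+T\delta)\eps\le T\delta-\frac{\Phi_T}{T}+\frac{4T}{d}.
\]
Since $\eps\le1$, we get $\eps\ge\Phi_T/(2T)-T\delta-2T/d$. The claim follows from $1/d\le\sqrt{\ln d/d}$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
The density $f(x)=\cos^2(\pi x/2)$, extended by zero outside $[-1,1]$, is continuously differentiable and satisfies $\int(f')^2/f=\pi^2$. Let $F$ be the product density of $\xi$. The coordinates of $\nabla\ln F(\xi)$ are independent and centered, so Cauchy--Schwarz gives $\int|\ip{\nabla F}{h}|\le\pi\|h\|_2$. Integrating along a segment,
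\begin{equation}\label{eq:shift}
\int|F(x-h)-F(x)|\,dx\le\pi\|h\|_2\qquad\text{for all }h\in\mathbb R^d.
\end{equation}

Fix a decision problem. Its slopes satisfy $|\ip{r(v)}{y-y'}|\le1$ for $y,y'\in\K$. For $m\in\K$, define
\[
V(m)=(1-\sigma)m+\sigma\xi\in\K,\qquad \Psi(m)=\frac{\E[\val(V(m))]}{1-\sigma},\qquad \bar r(m)=\E[r(V(m))].
\]
Since $r(v)$ is a subgradient of $\val$ at $v$, we have $\Psi(m')\ge\Psi(m)+\ip{\bar r(m)}{m'-m}$. It follows that $|\Psi(m')-\Psi(m)|\le1$ on $\K$, and that
\[
\ip{\bar r(m_t)}{y_t-m_t}\le\frac{\Psi(m_{t+1})-\Psi(m_t)}{\eta}\le\ip{\bar r(m_{t+1})}{y_t-m_t}.
\]
Replacing $m_t$ by $m_{t+1}$ in $V(m_t)$ amounts to shifting $\xi$ by $(1-\sigma)\eta(y_t-m_t)/\sigma$. This vector has norm at most $2\sqrt d\,\eta/\sigma$. By \eqref{eq:shift}, the two outer terms above differ by at most $2\pi\sqrt d\,\eta/\sigma$. Moreover,
\[
\E[u(\BR(V_t),y_t)-\val(V_t)]=\ip{\bar r(m_t)}{y_t-m_t}-\sigma\,\E\ip{r(V_t)}{\xi_t-m_t},
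\]
and the last term has absolute value at most $\sigma$. Summing over rounds, the differences of $\Psi$ telescope, and we obtain
\begin{equation}\label{eq:cum}
\Big|\sum_{t=1}^T\E[u(\BR(V_t),y_t)-\val(V_t)]\Big|\le T\Big(\sigma+\frac{2\pi\sqrt d\,\eta}{\sigma}\Big)+\frac1\eta=\frac{2\eps T}{3}+\frac{18\pi\sqrt d}{\eps^2}.
\end{equation}
This is at most $\eps T$ when $T\ge54\pi\sqrt d/\eps^3$, and $54\pi<170$. The stated promise therefore contains $q_0$. It also contains $\id$, so Theorem~\ref{thm:char} bounds its gap by $\eps$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}}

\smallskip
Both parts follow from one construction. Use coordinates with $[-1,1]^d\subseteq\K\subseteq\sqrt d\,B_2^d$. Choose integers $b\ge2$ and $R\ge1$ with $Rb+2\le d$, and set
\[
n=b^R,\qquad D=\Big\lfloor\frac{d}{Rb+2}\Big\rfloor,\qquad\kappa=\sqrt{\frac{20\ln d}{D}}.
\]
Reserve $Rb+2$ disjoint sets of $D$ coordinates, called \emph{slots}: a marker slot, a coin slot, and a slot $(k,a)$ for each $1\le k\le R$ and $0\le a<b$. For a slot $S$, let $\|y\|_S=(D^{-1}\sum_{i\in S}y_i^2)^{1/2}$, and let $M=\max_S\max_{y\in\K}\|y\|_S$. Then $1\le M\le\sqrt{d/D}$, and $M=1$ for the cube. Given $\eps>0$, put
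\[
\beta=100M\eps,\qquad\alpha=(R+1)\beta,\qquad L=\Big\lfloor\frac1{200\alpha^2}\Big\rfloor,\qquad N=\Big\lfloor\frac1{3000M(\eps+\kappa)}\Big\rfloor.
\]

\begin{lemma}\label{lem:main}
If $200n(R+1)\kappa<1$ and $\alpha\le1/20$, then $G_T(\K)\ge\eps$ for all $1\le T\le NnL$.
\end{lemma}

\begin{proof}
Suppose that $G_T(\K)<\eps$, and fix a forecaster as above. The hypotheses imply $\kappa\le0.01$, $\alpha\kappa\le0.01\beta$ and $d>10^7$. Since $N\ge1$, we also have $M\kappa\le1/3000$.

\emph{The outcomes.} A \emph{signature} on a slot $S$ is a vector $z$ with independent uniform signs on $S$ and zeros elsewhere. Write $z[y]=\ip{z}{y}/D$, so that $z[z]=1$ and $|z[y]|\le\|y\|_S$. If $y$ is independent of $z$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\PP\big(|z[y]|>\kappa\|y\|_S\big)\le2d^{-10}.
\end{equation}

Divide $NnL$ rounds into $N$ phases, each made of $n$ blocks of $L$ rounds, and keep the first $T$ rounds. Number the blocks of a phase by $j=0,\dots,n-1$, with base-$b$ digits $j_1\dots j_R$, most significant first. For each phase $p$, draw the following signatures independently:
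\begin{itemize}
\item a marker $h_p$ on the marker slot;
\item for each block $j$, a signature $c_{p,j}$ on the coin slot;
\item for each digit string $w=w_1\dots w_k$ with $1\le k\le R$, a signature $z_{p,w}$ on slot $(k,w_k)$.
\end{itemize}
Let $s_t\in\{-1,1\}$ be independent flips of mean $\alpha$. If round $t$ lies in block $i$ of phase $p$, the outcome is
\[
y_t=h_p+s_t\,c_{p,i}+\alpha\sum_{k=1}^R\ \sum_{a<i_k}z_{p,\,i_1\dots i_{k-1}a}.
\]
Each slot carries at most one signature, so $y_t\in[-1,1]^d\subseteq\K$.

Let $\bar y_t$ be $y_t$ with $s_t$ replaced by $\alpha$. The flip $s_t$ is independent of $V_t$ and the signatures. Hence, in a problem determined by the signatures, expected utilities are unchanged if $y_t$ is replaced by $\bar y_t$.

In Steps 1--4 we bound the probabilities of four events. The round $t\le T$ is uniform, and $(p,i)$ denotes its phase and block.

\emph{Step 1: the forecast announces the phase.} Let $E_1=\{h_p[V_t]>0.9\}$. Fix a phase $p$, and consider the modified sequence in which all outcomes after that phase equal $h_p$. The forecasts up to the end of phase $p$ are unaffected. Apply Lemma~\ref{lem:out}(b) to the problem with the two utilities $1-h_p[y]$ and $0$, using the grid $\{0,\ 0.1,\ 1-M\kappa\}$. Its utilities lie in $[1-M,1+M]$, so on the modified sequence
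\[
\frac1T\sum_{t=1}^T\E\big[\lfloor\val(V_t)\rfloor_\theta-u(\BR(V_t),y_t)\big]\le6M\eps.
\]
From the start of phase $p$ onward, both actions pay zero. The quantity in brackets is then nonnegative, and it is at least $0.1$ if $h_p[V_t]\le0.9$.

Before phase $p$, the marker $h_p$ is independent of $(V_t,y_t)$. By \eqref{eq:hoeff}, except with probability $4d^{-10}$, we have $|h_p[V_t]|\le M\kappa$ and $|h_p[y_t]|\le\kappa$. The bracket is then at least $(1-M\kappa)-(1+\kappa)\ge-2M\kappa$. It is always at least $-2$, so its expectation is at least $-3M\kappa$. Therefore
\[
\frac{0.1}{T}\sum_{t\text{ in phase }p}\PP(h_p[V_t]\le0.9)\le6M\eps+3M\kappa.
\]
The left side is the same for the original sequence. Summing over phases gives
\[
\PP(E_1^c)\le60NM(\eps+\kappa)\le0.02.
\]

\emph{Step 2: the forecast is small on the other slots.} Let $E_2$ be the event that $\|V_t\|_S\le10\alpha$ for every slot $S$ other than the marker slot. Consider the problem with a null action and the utilities $\ip{x}{y}/\sqrt D-5\alpha$, where $x$ ranges over a finite $1/2$-net of the unit sphere of each such slot. If $E_2$ fails, one of these utilities is positive at $V_t$, so the null action is not chosen. Since $\|\bar y_t\|_S\le\alpha$, every non-null action pays at most $-4\alpha$ at $\bar y_t$. All utilities lie in $[-2M,M]$. Lemma~\ref{lem:out}(a) gives $4\alpha\,\PP(E_2^c)\le3M\eps$, and hence $\PP(E_2^c)\le0.01$.

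\emph{Step 3: unseen signatures are nearly orthogonal to the forecast.} Consider the signatures $c_{p,j}$ with $j>i$, and $z_{p,j_1\dots j_k}$ with $j\ge i$ and $k\le R$. None has appeared before round $t$, because $z_{p,j_1\dots j_k}$ appears only in blocks after $j$. They are thus independent of $V_t$, and there are at most $3n$ of them. Let $E_3$ be the event that each such signature $z$ satisfies $|z[V_t]|\le\kappa\|V_t\|_S$ on its slot $S$. By \eqref{eq:hoeff}, $\PP(E_3^c)\le6nd^{-10}\le0.01$.

\emph{Step 4: the sign of the current coin signature is hidden.} Let $E_4=\{c_{p,i}[V_t]\le0\}$. Fix $t$, and write $c_{p,i}=\omega c$, where the first coordinate of $c$ on the coin slot is $1$ and $\omega$ is an independent uniform sign. Condition on $c$, on all other signatures, and on the flips of earlier blocks. The past outcomes depend on $\omega$ only through the products $\omega s_{t'}$ from earlier rounds of the current block. These are fewer than $L$ independent signs of mean $\omega\alpha$.

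The Kullback--Leibler divergence between signs of means $\alpha$ and $-\alpha$ is $\alpha\ln\frac{1+\alpha}{1-\alpha}\le4\alpha^2$. By Pinsker's inequality, the two conditional laws of $V_t$ are within total variation distance $\alpha\sqrt{2L}\le0.1$. So $\PP(\omega\,c[V_t]>0)\le0.55$, and $\PP(E_4)\ge0.45$.

\emph{Step 5: the decision maker.} There is a null action, and an action $(p',j)$ for each phase $p'$ and block $j$, with
\[
u((p',j),y)=\beta\big(h_{p'}[y]-0.9\big)+\frac{\beta(n-j)}{10n}-g_{p',j}(y),
\]
where
\[
g_{p',j}(y)=\frac1{R+1}\Big(c_{p',j}[y]+\sum_{k=1}^Rz_{p',j_1\dots j_k}[y]\Big).
\]
All utilities lie in $[-3M,3M]$. By Lemma~\ref{lem:out}(a),
\begin{equation}\label{eq:safe}
\E[u(\BR(V_t),\bar y_t)]\ge-6M\eps=-0.06\beta.
\end{equation}

In block $i$ of phase $p$, call the action $(p',j)$ \emph{losing} if $p'\ne p$ or $j\le i$. On $E_2\cap E_3\cap E_4$ we have
\[
g_{p,i}(V_t)\le10\alpha\kappa,\qquad g_{p,j}(V_t)\ge-10\alpha\kappa\quad\text{for all }j>i.
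\]
The first hypothesis of the lemma says that $20\alpha\kappa<\beta/(10n)$. So $(p,i)$ is strictly preferred at $V_t$ to every $(p,j)$ with $j>i$. If $E_1$ also holds, its utility at $V_t$ is positive, so it is strictly preferred to the null action too. Thus best response chooses a losing action on $E_1\cap E_2\cap E_3\cap E_4$.

It remains to evaluate the true utilities. Let $E_5$ be the event that $|z[z']|\le\kappa$ for every pair of signatures with different indices. There are at most $4Nn\le4\kappa^{-2}\le4d$ signatures, so $\PP(E_5^c)\le16d^{-8}$ by \eqref{eq:hoeff}. On $E_5$, every non-marker signature $z$ satisfies $z[\bar y_t]\ge-\alpha\kappa$, and $z[\bar y_t]=\alpha$ if $z$ appears in $\bar y_t$. In particular, $g_{p',j}(\bar y_t)\ge-0.01\beta$ for all $(p',j)$.

If $j=i$, then $c_{p,j}$ appears in $\bar y_t$. If $j<i$ and $k$ is the first digit at which they differ, then $z_{p,j_1\dots j_k}$ appears in $\bar y_t$. Hence $g_{p,j}(\bar y_t)\ge\alpha/(R+1)-\alpha\kappa\ge0.99\beta$ for $j\le i$. On $E_5$, therefore,
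\[
u((p',j),\bar y_t)\le
\begin{cases}
(0.1+0.1+0.01)\beta=0.21\beta,&p'=p,\ j>i,\\
(0.1+0.1-0.99)\beta=-0.79\beta,&p'=p,\ j\le i,\\
(-0.89+0.1+0.01)\beta=-0.78\beta,&p'\ne p.
\end{cases}
\]
Outside $E_5$, every action pays at most $0.2\beta+\alpha\le2\alpha$ at $\bar y_t$. Since $R+1\le d$, we have $2\alpha\,\PP(E_5^c)\le0.01\beta$.

All five events hold together with probability at least $0.45-0.02-0.01-0.01-0.01=0.4$. Consequently,
\[
\E[u(\BR(V_t),\bar y_t)]\le0.21\beta-0.4\cdot0.99\beta+0.01\beta<-0.17\beta.
\]
This contradicts \eqref{eq:safe}.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:lower}]
(a) Take $b=2$, and let $R$ be the largest integer with $2^R\le\sqrt d/(\ln d)^3$. Then
\[
R=\Theta(\ln d),\qquad D=\Theta(d/\ln d),\qquad\kappa=\Theta(\ln d/\sqrt d),\qquad M=O(\sqrt{\ln d}).
\]
So $n(R+1)\kappa=O(1/\ln d)$, and $\alpha=O(\eps(\ln d)^{3/2})=o(1)$. Both hypotheses of Lemma~\ref{lem:main} hold for large $d$. Since $\eps\ge d^{-1/2}$, we also have $M(\eps+\kappa)=O(\eps(\ln d)^{3/2})=o(1)$. Thus
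\[
NnL=\Omega\Big(\frac1{\eps(\ln d)^{3/2}}\cdot\frac{\sqrt d}{(\ln d)^3}\cdot\frac1{\eps^2(\ln d)^3}\Big),
\]
with an absolute constant. This exceeds $\sqrt d/(\eps^3(\ln d)^8)$ for large $d$.

(b) Here $M=1$. Let $x=1/(2000\eps)\ge2$ and $R=\lfloor x\rfloor-1$, so that $\alpha\le1/20$ and $L\ge1$. Take $b=\lfloor(d/(\ln d)^2)^{1/(2R+1)}\rfloor$. As $d\to\infty$ with $\eps$ fixed,
\[
n(R+1)\kappa=O\big(b^{R+1/2}\sqrt{\ln d/d}\big)=o(1).
\]
In particular $\kappa\to0$, so $N\ge1$ for large $d$. Lemma~\ref{lem:main} then covers all $T\le n=d^{1/2-1/(4R+2)-o(1)}$. Finally, $4R+2>4x-6\ge x$, so $1/(4R+2)<2000\eps$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:features}}
\begin{proof}
Two independent uniform sign vectors have inner product greater than $d/8$ with probability at most $e^{-d/128}$. By a union bound, there are $z_1,\dots,z_J\in\{-1,1\}^d$ with all pairwise inner products at most $d/8$. Set $f(x)=z_x/2$. Draw independent fair bits $s_x\in\{0,1\}$, let $X$ be uniform, and let $Y=s_Xz_X$. The squared error of $f$ is always $d/4$.

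Suppose that a learner as in the statement exists, and average over the bits as well. Let $U$ be the event that a fresh feature $X$ is absent from the sample, so $\PP(U)\ge0.99$. On $U$, the bit $s_X$ is independent of $(X,V)$. Hence
\[
\frac d4+\frac d{100}\ge\E\big[\mathbf 1_U\|V-Y\|_2^2\big]=\frac d4\,\PP(U)+\E\big[\mathbf 1_U\|V-f(X)\|_2^2\big].
\]
The last expectation is thus at most $0.02d$. By Markov's inequality, with probability at least $0.67$, the event $U$ holds and $\|V-f(X)\|_2<\sqrt d/4$. In that case $\ip{z_X}{V}>d/4$, and $s_X$ is still a fair bit.

Consider the problem with a null action and the utilities $\ip{z_x}{y}/d-1/4$ for all $x$ with $s_x=0$. Every non-null action pays at most $-1/8$ on every outcome that can occur. Best response chooses such an action with probability at least $0.67/2$, so its expected utility is below $-0.04$. The utilities lie in an interval of length $2$. Lemma~\ref{lem:out}(a) therefore forces the expected trust gap to exceed $0.02$, a contradiction.
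\end{proof}

\end{document}
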